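\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\def\R{\mathbb{R}}
\def\K{\mathbf{K}}
\def\G{\mathbf{G}}
\def\B{\mathbf{B}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\v{\mathbf{v}}
\def\e{\mathbf{e}}
\def\Rev{\mathcal{R}}
\def\dd{\mathrm{d}}
\def\vol{{\rm vol}\,}

\begin{document}
\title[Divergence of minimum-volume sublevel sets]{Convergence and divergence of sublevel sets of minimum volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A symmetric convex body $\K\subset\R^n$ lies in a unique set $\G_d=\{g\leq1\}$ of minimum volume with $g$ a form of degree $2d$. The volume of $\G_d$ tends to that of $\K$, and we ask whether the sets themselves converge. They do in the plane, and in every dimension when $\K$ is of class $C^s$ with $s>n$. In general they do not. If $\K$ is the intersection of two congruent balls in $\R^n$, $n\geq5$, then $\G_d$ is bounded for every odd $d$ but contains a whole line for every large even $d$. In each dimension $n\geq4$, the sets $\G_d$ of a typical body of revolution are unbounded for infinitely many $d$. This also happens for some positively curved bodies of class $C^s$, for any $s<n-1$. In dimension at most three, $\G_d$ is always bounded.
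\end{abstract}

\maketitle

\section{Introduction}

Let $\K\subset\R^n$ be a convex body, symmetric about the origin. Among the forms $g$ of degree $2d$ whose sublevel set $\{g\leq1\}$ contains $\K$, exactly one makes the volume of that set minimal. We denote the optimal set by $\G_d(\K)$. For $d=1$ it is the L\"owner--John ellipsoid. The problem for $d>1$ was posed by Lasserre \cite{level}, who deduced its convexity from the formula
\[\vol\{g\leq1\}\,=\,\frac{1}{\Gamma(1+n/2d)}\int_{\R^n}\exp(-g)\,\dd\x .\]
In \cite{level} the sublevel sets are required to be compact, and an optimal solution is characterized when there is one. Existence and uniqueness were obtained in \cite{lowner}, where only finite volume is required.

The purpose of raising the degree is to approximate $\K$ better. Since norms are approximated by roots of forms (Barvinok \cite{barvinok}), one has $\vol\G_d(\K)\to\vol\K$. Alonso-Guti\'errez, Gonz\'alez Merino and Villa \cite{agv} studied the ratio of these volumes and extended the problem to log-concave functions. L\^e and Nguyen-Dang \cite{le} replaced volume by intrinsic volumes. It is also known that the sublevel set of a form can be unbounded and still have finite volume \cite{lowner,agv,kl}. These results leave aside a question that we have not found in the literature:
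\begin{center}
{\em Does $\G_d(\K)$ converge to $\K$ in the Hausdorff metric as $d\to\infty$?}
\end{center}
Here $\K$ is fixed and convex, and there are competitors that do converge to it. Nevertheless, from dimension four on, the optimal sets need not even be eventually bounded.

\subsection*{Contribution}

(a) {\bf Lenses.} Let $\K\subset\R^n$, $n\geq5$, be the intersection of two distinct overlapping balls of equal radius, with centers symmetric about the origin. Then $\G_d(\K)$ is bounded for all odd $d$, and it contains the whole axis of $\K$ for all large even $d$ (Theorem \ref{th-lens}). In the latter degrees the problem of \cite{level} has no solution.

(b) {\bf Typical bodies.} For $n\geq4$, most symmetric convex bodies of revolution, in the sense of Baire category, have $\G_d(\K)$ unbounded for infinitely many $d$ (Theorem \ref{th-typical}).

(c) {\bf Smoothness.} For every $s<n-1$, the divergence in (b) occurs for some positively curved bodies of class $C^s$, arbitrarily close to the ball. For $s>n$, every symmetric convex body of class $C^s$ satisfies $\G_d(\K)\subset(1+o(1/d))\K$ (Theorem \ref{th-conv}).

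(d) {\bf Low dimensions.} For $n\leq3$ the set $\G_d(\K)$ is always bounded, so the dimension in (b) is optimal. For $n=2$ it converges to $\K$ at the rate $O(\log d/d)$.

\medskip
The divergence is caused by focusing. On the boundary of a body of revolution, the error $1-g$ oscillates along the meridians, and its amplitude grows toward the poles. This resembles the phenomenon of Pinsky \cite{pinsky}: in dimension at least three, the Fourier integral of the indicator of a ball diverges at the center. Our problem is nonlinear, however. The error cannot exceed $1$, and the volume penalizes errors close to $1$. We show that this penalty can absorb only a limited amount of oscillation (Theorem \ref{th-focus}). The proof combines the link between one-sided approximation and Gauss quadrature \cite{bd} with an integration by parts in the style of Pohozaev.

\section{Sublevel sets of minimum volume}

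\subsection{Notation and definitions}

A {\em body} is a compact convex set $\K=-\K\subset\R^n$, $n\geq2$, with nonempty interior. Its norm is $\Vert\cdot\Vert$, the Euclidean norm is $|\cdot|$, and $\B$ is the Euclidean unit ball. A body is of class $C^s$ if its norm is in the H\"older class $C^s$ away from the origin. The $C^s$ distance between two bodies is that of their norms on the unit sphere. Positive constants $c,C$ may change from line to line and never depend on $d$. Throughout,
\[a:=n/2d.\]

Let $\sigma_\K(A):=\vol([0,1]\cdot A)$ be the cone measure on $\partial\K$. It gives mass at least $c\rho^{n-1}$ to every ball of radius $\rho\leq1$ centered on $\partial\K$. For a nonnegative form $p$ of degree $2d$,
\begin{equation}\label{vol}
\vol\{p\leq1\}\,=\,\int_{\partial\K}p^{-a}\,\dd\sigma_\K .
\end{equation}
This function of $p$ is lower semicontinuous, and strictly convex where finite. It therefore has a unique minimizer $g$ on the compact set of nonnegative forms with $p\leq1$ on $\K$, and $\G_d(\K)=\{g\leq1\}$. The construction commutes with invertible linear maps. If $\epsilon$ is the minimum of $g$ on $\partial\K$, then $\G_d(\K)$ is bounded if and only if $\epsilon>0$, and in that case $\G_d(\K)\subset\epsilon^{-1/2d}\K$.

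\subsection{Preliminary results}

The first lemma is the usual multiplier rule. Its last assertion is the optimality condition of \cite{level}.

\begin{lemma}\label{lem-mult}
There is a measure $\mu\geq0$ on $\partial\K\cap\{g=1\}$, of mass $\vol\G_d(\K)$, such that
\begin{equation}\label{mult}
\int_{\partial\K}q\,g^{-1-a}\,\dd\sigma_\K\,\leq\,\int q\,\dd\mu
\end{equation}
for every nonnegative form $q$ of degree $2d$. If $\G_d(\K)$ is bounded, then equality holds for all forms $q$ of degree $2d$.
\end{lemma}
\begin{proof}
A small multiple of $|\x|^{2d}$ is strictly feasible. So there is a measure $\mu\geq0$ on $\partial\K\cap\{g=1\}$ such that $g$ minimizes $\int p^{-a}\dd\sigma_\K+a\int p\,\dd\mu$ over all nonnegative forms $p$. Take $p=g+\tau q$ and let $\tau\downarrow0$; monotone convergence gives (\ref{mult}). Taking $p=(1\pm\tau)g$ gives the mass. If $g$ is positive definite, then $q$ may be arbitrary.
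\end{proof}

Next comes a known Markov inequality (see \cite{rs}), whose short proof we include.

\begin{lemma}\label{lem-markov}
Let $q$ be a form of degree $2d$ with $|q|\leq1$ on $\K$. If $\Vert\x\Vert\leq1+1/d$ and $\Vert\v\Vert\leq1$, then $|\partial_\v^{\,j}q(\x)|\leq C_j(d\log2d)^j$ for all $j\geq1$.
\end{lemma}
\begin{proof}
The polynomial $p(z)=q(\x+z\v)$ is bounded by $\exp(2)(1+|z|)^{2d}$ on $\R$. For complex $z$ with $|z|\leq1/2$, the Poisson inequality in a half-plane gives
\[\log|p(z)|\leq2+\frac{2d}{\pi}\int_\R\frac{\log(1+|z|+|z\tau|)}{1+\tau^2}\,\dd\tau\leq2+Cd\,|z|\log\frac1{|z|}.\]
Now apply Cauchy's estimates on the circle $|z|=1/(4d\log2d)$.
\end{proof}

We also need an estimate of Jackson type. Approximation by forms on convex surfaces was developed in \cite{bk,varju,totik}. The idea of patching local approximants by means of supporting functionals comes from that literature.

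\begin{lemma}\label{lem-jackson}
Let $\K$ be of class $C^s$, $s\geq2$, and let $s'<s$. There are forms $q_d$ of degree $2d$ with $\sup_{\partial\K}|q_d-1|=O(d^{1-s'})$.
\end{lemma}
The proof is in \S\ref{pf-jackson}.

\subsection{Convergence}

\begin{thm}\label{th-conv}
Let $\K\subset\R^n$ be a body.

{\rm (a)} If $n\leq3$, then $\G_d(\K)$ is bounded for every $d$.

{\rm (b)} If $n=2$, then $\G_d(\K)\subset(1+C\log(2d)/d)\,\K$ with an absolute constant $C$.

{\rm (c)} If $\K$ is of class $C^s$ with $s>n$, then $\G_d(\K)\subset(1+o(1/d))\,\K$.
\end{thm}
\begin{proof}
We may assume $\B\subset\K\subset\sqrt n\,\B$.

(a), (b) Let $q(\x)$ be the average of $\langle\x,\xi\rangle^{2d}$ over $\xi$ in the polar body $\K^\circ$. Given $\x\in\partial\K$, choose $\xi_0\in\K^\circ$ with $\langle\x,\xi_0\rangle=1$. On the subset $(1-\frac1{4d})\xi_0+\frac1{4d}\K^\circ$ of $\K^\circ$ the integrand is at least $1/4$. Hence $\frac14(4d)^{-n}\leq q\leq1$ on $\partial\K$, and (\ref{mult}) gives
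\begin{equation}\label{barrier}
\int_{\partial\K}g^{-1-a}\,\dd\sigma_\K\,\leq\,Cd^n.
\end{equation}
Let $\epsilon=g(\x_0)$ be the minimum of $g$ on $\partial\K$. By Lemma \ref{lem-markov}, the Hessian of $g$ on $(1+1/d)\K$ is bounded by $M=C(d\log2d)^2\geq d^2$. Since $g\geq0$, Taylor's formula with step $\sqrt{\epsilon/M}$ gives $|\nabla g(\x_0)|\leq\frac32\sqrt{\epsilon M}$ (the gradient vanishes if $\epsilon=0$). Therefore
\[g(\x)\leq2\epsilon+2M|\x-\x_0|^2,\qquad\x\in\K.\]
If $n\leq3$ and $\epsilon=0$, the integral in (\ref{barrier}) diverges. This proves (a). If $n=2$, integration over $|\x-\x_0|\leq\sqrt{\epsilon/M}$ gives $(\epsilon M)^{-1/2}\leq Cd^2$, which proves (b).

(c) Fix $n<s'<s$. A multiple of the form in Lemma \ref{lem-jackson} is feasible and shows that $\vol\G_d(\K)\leq(1+Ca\,d^{1-s'})\vol\K$. Since $g^{-a}\geq1+a(1-g)$, formula (\ref{vol}) gives $\int(1-g)\,\dd\sigma_\K\leq Cd^{1-s'}$. The function $1-g$ is nonnegative and $(Cd\log2d)$-Lipschitz on $\partial\K$. Hence
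\[\max_{\partial\K}\,(1-g)^n\leq C(d\log2d)^{n-1}d^{1-s'}\to0.\qedhere\]
\end{proof}

\section{Bodies of revolution and unbounded sublevel sets}

\subsection{Reduction to one variable}

From now on $n\geq4$ and $\beta:=(n-3)/2$. Write $\x=(\y,t)\in\R^{n-1}\times\R$ and fix a unit vector $\e\in\R^{n-1}$. Let $\Rev$ be the space of bodies that are invariant under orthogonal transformations of $\y$, with the Hausdorff metric. For $\K\in\Rev$ put
\[f(u):=\Vert(\sqrt u\,\e,1)\Vert^{2d},\qquad u\geq0.\]
This function is nondecreasing, and after a dilation of $\K$ we may assume $f\geq1$.

An invariant form $q$ of degree $2d$ is identified with the polynomial $q(u):=q(\sqrt u\,\e,1)$, of degree at most $d$. The values of the form on $\partial\K$ are given by $q/f$, which extends continuously to $[0,\infty]$. Here $u=0$ stands for the two poles and $u=\infty$ for the equator. The optimal form $g$ is invariant, by uniqueness. A {\em contact value} is a point of $[0,\infty]$ where $g/f=1$. Put
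\[\dd\sigma:=f^{-a}u^\beta\,\dd u,\qquad \dd w:=g^{-1-a}u^\beta\,\dd u,\qquad h:=1-g/f\in[0,1].\]
Up to a factor depending only on $n$, the measure $\sigma$ is the image of $\sigma_\K$. So Lemma \ref{lem-mult} gives a measure $\mu\geq0$ on the contact values, of mass $C\,\vol\G_d(\K)$, with
\begin{equation}\label{quad}
\int_0^\infty q\,\dd w\,\leq\,\int_{[0,\infty]}\frac qf\,\dd\mu\qquad(\deg q\leq d,\ q\geq0\mbox{ on }[0,\infty)).
\end{equation}
We call $\K$ {\em exact} in degree $2d$ if some such $\mu$ gives equality for all polynomials $q$ of degree at most $d$. If $\G_d(\K)$ is bounded, then $\K$ is exact.

By (\ref{quad}), $(1+u)^d$ is $w$-integrable. This rules out a zero of $g$ in $(0,\infty)$. It also rules out $\deg g<d$, for which the integrand would be at least $cu^{a-1/2}$ at infinity. Thus $\G_d(\K)$ is unbounded if and only if $g(0)=0$, and it then contains the $t$-axis.

We shall work under the hypothesis
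\begin{equation}\label{H}
f\in C^\infty[0,\infty),\qquad f^{(d+1)}<0\mbox{ on }[0,\infty).
\end{equation}

\begin{lemma}\label{lem-nodes}
Assume {\rm(\ref{H})}.

{\rm (a)} If $d$ is odd, then $\G_d(\K)$ is bounded.

{\rm (b)} If $d=2k$, the contact values are $\infty$ and $k$ points $u_1,\ldots,u_k\in(0,\infty)$. Moreover
\[f-g=\omega^2D,\qquad\omega(u):=\prod_{j=1}^k(u-u_j),\]
where $D$ is smooth, $D>0$ and $D'<0$ on $[0,\infty)$.
\end{lemma}
\begin{proof}
By (\ref{quad}), if $q\geq0$ is nonzero and $\deg q\leq d$, then $q/f$ cannot vanish at all contact values. Let $k=\lfloor d/2\rfloor$. There are at least $k$ contact values $u_j$ in $(0,\infty)$, for otherwise $q=u\prod(u-u_j)^2$ would have degree less than $d$ and give a contradiction. Each of them is at least a double zero of $f-g\geq0$. Also, by (\ref{H}), every divided difference of $f-g$ of order $d+1$ is negative.

(a) If there were $k+1$ such values, $(f-g)/\prod_{j\leq k+1}(u-u_j)^2$ would be a divided difference of order $d+1$, hence negative. So there are exactly $k$. Testing with $q=\prod(u-u_j)^2$, of degree $d-1$, shows that $0$ is a contact value. Hence $g(0)>0$.

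(b) Choose $k$ such values. Then $D=(f-g)/\omega^2$ is the divided difference at $u_1,u_1,\ldots,u_k,u_k,u$, and $D'$ is one of order $d+1$. So $D'<0$. As $D\geq0$, it follows that $D>0$, and there is no other finite contact value. Testing with $q=\omega^2$ shows that $\infty$ is a contact value.
\end{proof}

\begin{lemma}\label{lem-limit}
Assume {\rm(\ref{H})}, with $d$ even and $a<\beta$. If $\K$ is not exact, then $\G_d(\K')$ is unbounded for all $\K'$ in a neighborhood of $\K$ in $\Rev$.
\end{lemma}
\begin{proof}
Suppose that $\K_i\to\K$ with $\G_d(\K_i)$ bounded, and let $g_i,\mu_i$ be the corresponding forms and measures. The optimal volumes converge, by monotonicity and scaling. Lower semicontinuity and uniqueness then give $g_i\to g$.

By Lemma \ref{lem-nodes}, $g'(0)=f'(0)-(\omega^2D)'(0)>0$. Since $g_i(0)\geq0$ and $g/f>0$ on $(0,\infty]$, there is $\epsilon>0$ such that $g_i\geq\epsilon u(1+u)^{d-1}$ for all large $i$. As $a<\beta$, dominated convergence applies to the left side of (\ref{quad}). The measures $\mu_i$ have bounded mass, and any weak limit is carried by the contact values of $\K$. So the equalities for $\K_i$ pass to the limit, and $\K$ is exact.
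\end{proof}

The next lemma counts contact values near the poles and near the equator. It does not use (\ref{H}).

\begin{lemma}\label{lem-count}
Let $\K\in\Rev$ with $R^{-1}\B\subset\K\subset R\,\B$. There are $A,c>0$, depending only on $n$ and $R$, such that if $d\geq2$ and $A\log d/d\leq\rho\leq1$, then each of $[0,\rho^2]$ and $[\rho^{-2},\infty]$ contains at least $cd\rho$ contact values.
\end{lemma}
The proof is in \S\ref{pf-count}.

\subsection{A focusing inequality}

In the situation of Lemma \ref{lem-nodes}(b), define the finite measure
\begin{equation}\label{nu}
\dd\nu:=\omega^2\,\dd w\,=\,h(1-h)^{-1-a}\,\frac{\dd\sigma}{D}\,\geq\,h\,\frac{\dd\sigma}D.
\end{equation}
It is a weighted measure of the error $h$. Part (a) below says that exactness forces this error to be very small. Part (b) will be used to carry a lower bound for it away from the equator.

\begin{thm}\label{th-focus}
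Let $\K\in\Rev$, with $R^{-1}\B\subset\K\subset R\,\B$ and $f\geq1$. Suppose that $d=2k$ is large enough in terms of $n$ and $R$, that {\rm(\ref{H})} holds, and that $\K$ is exact in degree $2d$.

{\rm (a)} With $\delta:=(A\log d/d)^2$ and $C=C(n,R)$,
\begin{equation}\label{focus}
D(\delta)\int_0^\infty\frac{f'}f\,\dd\nu\,\leq\,C\Big(\frac{\log d}d\Big)^{n-3}.
\end{equation}

{\rm (b)} For every $\Delta>0$,
\begin{equation}\label{flux}
\Big(2\sum_{j=1}^k\frac{u_j}{u_j+\Delta}-\beta-1\Big)\int_0^\infty\frac{\dd\nu}{u+\Delta}\,\leq\,\int_0^\infty\frac{d-uf'/f}{u+\Delta}\,\dd\nu.
\end{equation}
\end{thm}
The proof is in \S\ref{pf-focus}.

\subsection{The intersection of two balls}

\begin{thm}\label{th-lens}
Let $n\geq5$ and $0<\lambda<1$, and let $\K\subset\R^n$ be the intersection of the unit balls centered at $(0,\lambda)$ and $(0,-\lambda)$. Then $\G_d(\K)$ is bounded for every odd $d$, and it contains the $t$-axis for every sufficiently large even $d$.
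\end{thm}
\begin{proof}
After rescaling $\y$ and $t$ separately, the norm of $\K$ is $|\x|+\lambda|t|$. Thus $f=(\sqrt z+\lambda)^{2d}$ with $z=1+u$.

{\em Step 1: hypothesis {\rm(\ref{H})}.} Write $f=P_0(z)+\sqrt z\,P_1(z)$, where $P_0,P_1$ are polynomials of degrees $d$ and $d-1$. Then $f^{(d+1)}=z^{-d-1/2}P_2(z)$, where $P_2$ has degree $d-1$ and leading coefficient
\[2d\lambda\,(d-\tfrac12)(d-\tfrac32)\cdots\tfrac12\cdot(-\tfrac12)<0.\]
The function $P_0-\sqrt z\,P_1=(\sqrt z-\lambda)^{2d}$ vanishes to order $2d$ at $z=\lambda^2$, and its $(d+1)$-th derivative is $-z^{-d-1/2}P_2$. So $P_2$ is a negative multiple of $(z-\lambda^2)^{d-1}$, and (\ref{H}) holds. Lemma \ref{lem-nodes}(a) settles the odd degrees.

Now let $d$ be large and even, and suppose that $\K$ is exact. We derive a contradiction, using the elementary bounds
\begin{equation}\label{lensf}
\frac{f'}f\geq\frac d{2(1+u)},\qquad d-\frac{uf'}f=\frac{d\,(1+\lambda\sqrt z)}{\sqrt z\,(\sqrt z+\lambda)}\leq\frac d{\sqrt{1+u}}.
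\end{equation}

{\em Step 2: the edge creates an error.} Put $\tau=u^{-1/2}$. The value of the form $g$ at $(\e,\tau)$ is even in $\tau$ and at most $1$ at $\tau=0$. By Lemma \ref{lem-markov}, it is at most $1+C(d\log d)^2\tau^2$ for $\tau\leq1/(2d)$. On the other hand, $\Vert(\e,\tau)\Vert^{2d}\geq1+2\lambda d\tau$. Therefore
\[h\geq\lambda d\tau/3\quad\mbox{for}\quad\tau\leq\tau_0:=c/(d\log^2d).\]
In this range $\sigma$ is comparable to Lebesgue measure in $\tau$. Since $D$ is decreasing, (\ref{nu}) gives
\begin{equation}\label{edge}
D(\delta)\int_d^\infty\frac{\dd\nu}u\,\geq\,c\,d\,\tau_0^4\,\geq\,c\,d^{-3}(\log d)^{-8}.
\end{equation}

{\em Step 3: the error leaves the edge.} Let $1\leq\Delta\leq d$. By Lemma \ref{lem-count} with $\rho=\Delta^{-1/2}$, the factor in parentheses in (\ref{flux}) is at least $bd/\sqrt\Delta$, with a constant $b>0$. So (\ref{flux}) and (\ref{lensf}) give
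\[b\int\frac{\dd\nu}{u+\Delta}\,\leq\,\int\frac{\sqrt\Delta}{\sqrt{1+u}\,(u+\Delta)}\,\dd\nu.\]
Let $\gamma=\min(1/4,b/28)$ and $u_0=2^{1/\gamma}$; we may assume $d\geq u_0$. Multiply by $\Delta^{\gamma-1}$ and integrate over $[1,d]$. The result is $\int k_1\,\dd\nu\leq\int k_2\,\dd\nu$, where
\[k_1(u)=b\int_1^d\frac{\Delta^{\gamma-1}}{u+\Delta}\,\dd\Delta,\qquad k_2(u)=\frac1{\sqrt{1+u}}\int_1^d\frac{\Delta^{\gamma-1/2}}{u+\Delta}\,\dd\Delta\leq4.\]
For $u\geq u_0$, put $U=\min(u,d)$. Splitting the integrals at $\Delta=U$ gives
\[k_1(u)\geq\frac{b\,(U^\gamma-1)}{2\gamma u}\geq\frac{7U^\gamma}u,\qquad k_2(u)\leq\frac{6U^\gamma}u.\]
Consequently
\begin{equation}\label{spread}
d^\gamma\int_d^\infty\frac{\dd\nu}u\,\leq\,4\,\nu([0,u_0]).
\end{equation}

{\em Step 4: conclusion.} By (\ref{lensf}) and (\ref{focus}), $D(\delta)\,\nu([0,u_0])\leq Cd^{-1}(\log d/d)^{n-3}$. Together with (\ref{edge}) and (\ref{spread}), this yields
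\[d^{\gamma-3}(\log d)^{-8}\,\leq\,C\,d^{2-n}(\log d)^{n-3}.\]
For $n\geq5$ this is false when $d$ is large. So $\K$ is not exact, and $\G_d(\K)$ is unbounded.
\end{proof}

\begin{remark}\rm
In these even degrees, no set with compact sublevel description solves the problem of \cite{level}. Indeed, multiples of $g+\epsilon|\x|^{2d}$ show that the infimum there is $\vol\G_d(\K)$, and the minimizer is unique. The proof also shows that the moments of degree $2d$ of $\exp(-g)$ are not those of a positive measure on the contact points. So the contact-point characterization of \cite{lowner}, recalled in \cite[(4)]{agv}, needs an additional hypothesis such as boundedness, even for a lens.
\end{remark}

\subsection{Typical bodies and smooth bodies}

\begin{thm}\label{th-typical}
Let $n\geq4$, and let $\mathcal D$ be the set of $\K\in\Rev$ such that $\G_d(\K)$ is unbounded for infinitely many $d$.

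{\rm (a)} $\mathcal D$ contains a dense $G_\delta$ subset of $\Rev$.

{\rm (b)} If $2\leq s<n-1$, then $\mathcal D$ contains bodies of class $C^s$ with positive curvature, arbitrarily close to $\B$ in $C^s$.
\end{thm}
\begin{proof}
Fix $2\leq s<n-1$, and let $\mathcal S\subset\Rev$ be the set of $C^\infty$ bodies with positive curvature. Let $\mathcal U_m$ be the set of bodies that have, for some $d\geq m$, a neighborhood in $\Rev$ on which $\G_d$ is unbounded. This set is open. It suffices to prove that $\mathcal U_m\cap\mathcal S$ is $C^s$-dense in $\mathcal S$. Indeed, (a) then follows from Baire's theorem in $\Rev$, where $\mathcal S$ is dense. Likewise (b) follows from Baire's theorem in the space of positively curved bodies in the $C^s$-closure of $\mathcal S$.

{\em Step 1: polynomial bodies are dense.} For a body in $\mathcal S$, Lemma \ref{lem-jackson} and averaging give invariant forms $q_d$ such that $q_d/\Vert\cdot\Vert^{2d}\to1$ uniformly, faster than any power of $1/d$. By Lemma \ref{lem-markov}, each derivative of this ratio on the sphere grows at most polynomially in $d$. By interpolation, the convergence holds in $C^\infty$. So it suffices to approximate a body $\K_0=\{g_0\leq1\}\in\mathcal S$, where $g_0$ is a positive definite invariant form of some degree $2d_0$. We may assume $g_0(0)=1$ in the variable $u$.

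{\em Step 2: a corrugation of $\K_0$.} We use the Bernstein--Szeg\H{o} construction \cite[\S2.6]{szego}. Write $g_0(-z^2)=Q(z)Q(-z)$, where $Q$ is a real polynomial of degree $d_0$ with all zeros in ${\rm Re}\,z<0$. For even $j$ and $d=jd_0$, define $Z$ and $P$ by
\[Z(z):=(1+z)Q(z)^j,\qquad P(-z^2):=\tfrac12\big(Z(z)^2+Z(-z)^2\big).\]
Then $\deg P\leq d+1$ and $P(-1)=Z(1)^2/2>0$. For $u\geq0$ we have $|P(u)|\leq|Z(i\sqrt u)|^2=(1+u)g_0(u)^j$. Choose $\kappa$ with $s-1<\kappa<n-2$, and define $\K_d$ by
\[f(u):=g_0(u)^j+\eta\,\frac{P(u)}{1+u},\qquad\eta:=d^{-\kappa}.\]

The gauge of $\K_d$ is the norm of $\K_0$ multiplied by $(1+\eta\Psi)^{1/2d}$. Here $\Psi=P/(|\x|^2g_0^{\,j})$, with $P$ viewed as a form of degree $2d+2$. We have $|\Psi|\leq1$, and Lemma \ref{lem-markov} bounds the derivatives of $\Psi$ of order $l$ on the sphere by $C_l(d\log d)^l$. So the $C^s$ distance from $\K_d$ to $\K_0$ is $O(\eta\,d^{s-1}\log^sd)$, which tends to $0$.

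In particular $\K_d\in\mathcal S$ for large $d$, and $f\geq f(0)=1+\eta$. As the curvature is uniformly positive, the derivative of the norm with respect to $|\y|$ is at least $c|\y|/|\x|$. This means that
\begin{equation}\label{curv}
f'/f\,\geq\,cd/(1+u).
\end{equation}
Finally, $f$ is the sum of a polynomial of degree at most $d$ and $\eta P(-1)/(1+u)$. Since $d$ is even, (\ref{H}) holds.

{\em Step 3: $\K_d$ is not exact.} Let $g$ be the optimal form of degree $2d$ for $\K_d$, and let $E:=(1+u)(f-g)$. This is a polynomial. Its degree is at most $d$, because $\infty$ is a contact value, and it is divisible by $\omega^2$. Hence $D$ is a constant multiple of $1/(1+u)$.

The function $F(z)=E(-z^2)/Z(z)^2$ is bounded and analytic in the right half-plane. It satisfies $F(1)=\eta/2$ and $|F(\pm i\sqrt u)|\leq2h(u)$. With $u=\tan^2\theta$, subharmonicity of $\log|F|$ gives
\[\frac2\pi\int_0^{\pi/2}\log h\,\dd\theta\,\geq\,\log\frac\eta4.\]
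The measure $\sigma$ is comparable to $\sin^{n-2}\theta\,\dd\theta$, and $\log\sin\theta$ is integrable. So (\ref{nu}), (\ref{curv}) and Jensen's inequality give
\[D(\delta)\int\frac{f'}f\,\dd\nu\,\geq\,cd\int_0^{\pi/2}h\,\sin^{n-2}\theta\,\dd\theta\,\geq\,c\,d\,\eta\,=\,c\,d^{1-\kappa}.\]
Since $\kappa<n-2$, this is incompatible with (\ref{focus}) for large $d$. So $\K_d$ is not exact, and Lemma \ref{lem-limit} shows that $\K_d\in\mathcal U_m$ for all large even $j$.
\end{proof}

\begin{remark}\rm
We do not know whether $\G_d(\K)$ always converges to $\K$ when $n=3$, whether the lens diverges when $n=4$, or what happens for $n-1\leq s\leq n$. Nor do we know whether Theorem \ref{th-typical}(a) holds in the space of all bodies.
\end{remark}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem-jackson}}\label{pf-jackson}
\begin{proof}
Fix $0<\epsilon<1/2$ with $(1-\epsilon)s\geq s'$, and let $\rho=d^{\epsilon-1}$, so that $d\rho^2\leq1$. Take a partition of unity $1=\sum_i\chi_i$ by $O(d^{(n-1)/2})$ nonnegative even functions, homogeneous of degree $0$. We require that $\chi_i$ be supported within an angle $Cd^{-1/2}$ of points $\pm\x_i\in\partial\K$, and that its derivatives of order $j$ on the sphere be $O(d^{j/2})$. All estimates below are uniform in $i$.

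Let $\ell_i$ be the linear functional with $\ell_i(\x_i)=1$ and $|\ell_i|\leq\Vert\cdot\Vert$. For $\v\in\ker\ell_i$ put $\varphi(\v)=\log\Vert\x_i+\v\Vert$. Then $\varphi\geq0$, $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Mollify $\varphi$ at scale $\rho$ with a smooth compactly supported kernel whose moments of orders $1,\ldots,\lceil s\rceil$ vanish. For $|\v|\leq Cd^{-1/2}$, the resulting function $\tilde\varphi$ satisfies
\[|\tilde\varphi-\varphi|\leq C\rho^s,\quad|\tilde\varphi|\leq C/d,\quad|\nabla\tilde\varphi|\leq Cd^{-1/2},\quad|\nabla^j\tilde\varphi|\leq C_j\rho^{2-j}\ \ (j\geq2).\]
Hence $F_i(\v):=\chi_i(\x_i+\v)\exp(2d\tilde\varphi(\v))$ has derivatives of order $j$ bounded by $C_j\rho^{-j}$.

Fix $R_0$ so that $\Vert\x_i+\v\Vert\geq2|\v|/R_0$ for $|\v|\geq R_0$. By Jackson's theorem, the best approximation $p_i$ of degree at most $d$ to $F_i$ on the ball $|\v|\leq R_0$ has error $O((d\rho)^{-j})=O(d^{-\epsilon j})$ for every $j$. Outside this ball, Chebyshev's bound gives
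\[|p_i(\v)|\leq C(2|\v|/R_0)^d\leq C2^{-d}\Vert\x_i+\v\Vert^{2d}.\]
Now $\ell_i(\x)^{2d}p_i(\x/\ell_i(\x)-\x_i)$ is a form of degree $2d$. At the point of $\partial\K$ in the direction of $\x_i+\v$, its value is $\exp(-2d\varphi(\v))\,p_i(\v)$. So on $\partial\K$ it equals $\chi_i\,(1+O(d\rho^s))+O(d^{-\epsilon j})$. Summing over $i$, with $j$ large, gives the required form.
\end{proof}

\subsection{Proof of Lemma \ref{lem-count}}\label{pf-count}
\begin{proof}
Put $r=\sqrt u$. After dilating $\K$ and enlarging $R$, we may assume
\[\max(1,r/R)\leq f^{1/2d}\leq1+Rr.\]
The mass of $\mu$ is at most $C$, since a ball containing $\K$ is a competitor. Choose an odd integer $L\in[4R/\rho,6R/\rho]$, and let $m=\lfloor d\rho/(12R)\rfloor$. With $T_L$ the Chebyshev polynomial, put
\[S:=\pm\frac{2R}{Lr}\,T_L\Big(\frac r{2R}\Big),\]
the sign being chosen so that $S(0)=1$. This is a polynomial in $u$ of degree $(L-1)/2$. From $T_L(\sin\theta)=\pm\sin L\theta$ and $|T_L(x)|\leq(2x)^L$ for $x\geq1$, we get
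\[|S|\leq\frac\rho{2r}\,f^{L/2d}\quad(r>0),\qquad S\geq1-9r^2/\rho^2\quad(r\leq\rho/3).\]

Let $v_1,\ldots,v_M$ be the contact values in $[0,\rho^2]$. We may assume $M\leq m/2$, as otherwise there is nothing to prove. Define
\[q:=S^{2m}\prod_{j=1}^M\Big(\frac{u-v_j}{\rho^2}\Big)^2.\]
Its degree is at most $mL\leq d/2$. For $r\geq\rho$ we have $q\leq(\rho/2r)^{2m}(r/\rho)^{4M}f\leq4^{-m}f$. So (\ref{quad}) gives $\int q\,\dd w\leq C4^{-m}$.

On the other hand, if $\epsilon=\epsilon(n,R)>0$ is small, then for $r\leq\epsilon\rho$
\[S^{2m}g^{-1-a}\geq(1-9\epsilon^2)^{2m}(1+R\epsilon\rho)^{-2d-n}\geq2^{-m-1}.\]
The mean of $\log|x-\xi|$ for the measure $x^\beta\dd x$ on $[0,\epsilon^2]$ is bounded below, uniformly in $\xi$. Jensen's inequality therefore gives $\int q\,\dd w\geq c\,2^{-m}\exp(-CM)\,\rho^{n-1}$.

Comparing the two bounds, $CM\geq m\log2-C\log d$. If $A$ is large, this gives $M\geq cd\rho$.

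The substitution $u\mapsto1/u$ exchanges the roles of $|\y|$ and $t$ and replaces $\beta$ by $-1/2$. The same argument then applies to $[\rho^{-2},\infty]$.
\end{proof}

\subsection{Proof of Theorem \ref{th-focus}}\label{pf-focus}
\begin{proof}
Define
\[H(h):=h(1-h)^{-1-a},\qquad\Phi(h):=\int_0^h(1-\tau)^{-1-a}\,\dd\tau=\frac{(1-h)^{-a}-1}a.\]
Then $0\leq\Phi\leq H$. Put $\phi=\Phi(h)/H(h)\in[0,1]$, with $\phi=1$ where $h=0$, and
\[X:=\int_0^\infty\frac\phi u\,\dd\nu=\int_0^\infty\frac{\Phi(h)}{uD}\,\dd\sigma.\]
This integral converges at infinity because $\nu$ is finite. It converges at $0$ if $g(0)>0$, because $\beta>0$. If $g(0)=0$, then $g/u$ is bounded near $0$, so $\Phi(h)/u$ is bounded there by a multiple of $g^{-1-a}$. Thus $X<\infty$ in all cases.

{\em Step 1: an identity.} By exactness, $\int\omega q\,\dd w=0$ whenever $\deg q<k$. Consider the pairs
\[(p,\Lambda)=(1,0)\qquad\mbox{and}\qquad(p,\Lambda)=\Big(\frac\Delta{u+\Delta},\ \sum_{j=1}^k\frac1{u_j+\Delta}\Big),\quad\Delta>0.\]
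In the second case $\Lambda=-\omega'(-\Delta)/\omega(-\Delta)$. So in both cases $p\,(\omega'+\Lambda\omega)$ is a polynomial of degree less than $k$, and
\begin{equation}\label{orth}
\int_0^\infty p\,\big((\omega^2)'+2\Lambda\omega^2\big)\,\dd w=0.
\end{equation}
From $\omega^2=fh/D$ we get
\[(\omega^2)'\,\dd w=(\Phi\circ h)'\,\frac{f^{-a}u^\beta}D\,\dd u+\Big(\frac{f'}f-\frac{D'}D\Big)\dd\nu.\]
Insert this in (\ref{orth}) and integrate the first term by parts on compact subintervals of $(0,\infty)$. The boundary term $p\,\Phi(h)f^{-a}u^\beta/D$ is integrable against $\dd u/u$, since $X<\infty$. So it tends to zero along sequences approaching $0$ and $\infty$. We obtain
\begin{equation}\label{poh}
\int_0^\infty\big(pW+2\Lambda p-p'\phi\big)\,\dd\nu\,=\,\beta\int_0^\infty\frac{p\,\phi}u\,\dd\nu,
\end{equation}
where
\[W:=(1+a\phi)\frac{f'}f-(1-\phi)\frac{D'}D\,\geq\,\frac{f'}f\,\geq\,0.\]
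The three terms on the left of (\ref{poh}) are nonnegative, which justifies the passage to the limit.

{\em Step 2: proof of} (b). Subtract (\ref{poh}) for $p=\Delta/(u+\Delta)$ from (\ref{poh}) for $p=1$. This gives
\[\int\frac{uW-2\Delta\Lambda}{u+\Delta}\,\dd\nu=\int\Big(\beta+\frac\Delta{u+\Delta}\Big)\frac{\phi\,\dd\nu}{u+\Delta}\leq(\beta+1)\int\frac{\dd\nu}{u+\Delta}.\]
Since $W\geq f'/f$ and $2\Delta\Lambda=d-2\sum_ju_j/(u_j+\Delta)$, inequality (\ref{flux}) follows.

{\em Step 3: proof of} (a). By Lemma \ref{lem-count}, for large $d$ the interval $[0,\delta]$ contains at least $4\beta$ of the $u_j$. So $\delta\Lambda\geq2\beta$ when $\Delta=\delta$. With $\vartheta(u):=\min(1,u/\delta)$, the two cases of (\ref{poh}) give
\[\int\frac{f'}f\,\dd\nu\leq\beta X,\qquad 2\beta\int\frac\vartheta u\,\dd\nu\leq\int\frac{4\beta}{u+\delta}\,\dd\nu\leq\beta X.\]
Adding them, we get
\begin{equation}\label{absorb}
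\int\frac{f'}f\,\dd\nu\,\leq\,2\beta\int_0^\infty\big(\Phi(h)-\vartheta H(h)\big)\,\frac{\dd\sigma}{uD}.
\end{equation}

The integrand can be bounded without any knowledge of $h$. Indeed,
\[\Phi'(h)-\vartheta H'(h)=(1-h)^{-2-a}\big(1-h-\vartheta(1+ah)\big)\]
is nonpositive for $h\geq1-\vartheta$. So for all $0\leq h<1$,
\[\Phi(h)-\vartheta H(h)\leq\Phi(1-\vartheta)=(\vartheta^{-a}-1)/a.\]
The right side vanishes for $u\geq\delta$. On $[0,\delta]$ we have $D\geq D(\delta)$ and $f^{-a}\leq1$. Hence (\ref{absorb}) yields
\[D(\delta)\int\frac{f'}f\,\dd\nu\,\leq\,2\beta\int_0^\delta\frac{(\delta/u)^a-1}a\,u^{\beta-1}\,\dd u\,=\,\frac{2\,\delta^\beta}{\beta-a}.\]
For large $d$ we have $\beta-a\geq1/4$. Since $2\beta=n-3$, this is (\ref{focus}).
\end{proof}

\end{document}
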